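# General Convergence of a Chebyshev–Halley-Type Family with a Varying Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the parameter of the Ezquerro–Hernández family run through a sequence fixed in advance. We ask how many values it must take for the method to converge on an open set of full measure of complex polynomials of degree $d$ and starting points. The answer is one for $d=2$, two for $d=3,4$, and infinitely many for $d\ge5$. In the last case no bounded sequence works, but suitable real sequences of arbitrarily slow growth do. The convergence remains cubic. The sequences for $d\geq3$ are obtained by random choice, and our bound on the second value is not explicit.

**Keywords:** *Chebyshev–Halley methods, general convergence, random iteration.*

**MSC 2020:** 65H04, 37F10, 37H12.

## I. Introduction

Let $F$ be a twice Fréchet differentiable operator between Banach spaces. For the equation $F(x)=0$, Ezquerro and Hernández [5] studied the method

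$$x_{n+1}=x_n-\Big[I+\tfrac12L_n\big(I+\tfrac{\alpha_n}{2}L_n(I-\tfrac12L_n)^{-1}\big)\Big]F'(x_n)^{-1}F(x_n),\tag{1.1}$$

where $L_n=F'(x_n)^{-1}F''(x_n)F'(x_n)^{-1}F(x_n)$ and $\alpha_n=\alpha$ is constant. It is an affine combination of the methods of Chebyshev ($\alpha=0$) and Halley ($\alpha=1$).

Argyros and George [1] found a ball of convergence for (1.1). Their estimate treats one step at a time and involves the parameter only through $|\alpha-1|$, so it permits any bounded sequence $(\alpha_n)$. What does this freedom achieve outside the ball? We answer this question for complex polynomials.

Two examples show the difficulty. At a zero of $F''$, the step (1.1) is a Newton step, whatever the parameter. For both

$$Q(z)=z^4-6z^2-11,\qquad P(z)=3z^5-5z^4-10z^3+30z^2+23z+55,\tag{1.2}$$

the second derivative vanishes at $\pm1$, and Newton's method exchanges these points. No choice of parameters breaks the cycle. It repels nearby points for $Q$ and attracts them for $P$.

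Let $\mathcal P_d$ be the space of monic complex polynomials of degree $d$. Adapting Smale's definition [11], call a sequence $(\alpha_n)$ *generally convergent in degree $d$* if (1.1) converges to a root for all $(F,x_0)$ in an open subset of full measure of $\mathcal P_d\times\mathbb C$. The sequence may depend on neither $F$ nor $x_0$. We prove the following classification.

| Degree | Least number of values of a generally convergent sequence |
|---|---|
| $2$ | one |
| $3,\ 4$ | two |
| $\ge5$ | infinitely many, and they must be unbounded |

The first row is classical. The lower bounds hold for complex parameters and are attained with real ones.

McMullen [7] proved that no single iteration depending rationally on the polynomial is generally convergent in degree four or more, and he classified those that are in degree three. Halley's method already fails for cubics [6]. Constant parameters in a related family are studied in [3]. Known ways around McMullen's theorem use complex conjugation [10], towers of algorithms [4], or randomness.

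The closest earlier result is due to Sumi [12]. He showed that Newton's method, with a relaxation factor drawn uniformly from a suitable complex disc, almost surely finds a root of any polynomial from any noncritical starting point. That convergence is linear. His general theorems concern generic distributions on a fixed holomorphic family, and give convergence to minimal sets that need not be roots. In our result every step has order at least three, and one distribution on two points serves all quartics with simple roots.

Section II contains the theorems and their proofs. Section III gives examples and returns to (1.2).

## II. Global Convergence

We first introduce some scalar functions. Let $F$ be a polynomial of degree $d\ge2$ with simple roots, and put

$$u=\frac F{F'},\qquad q=\frac{FF''}{2F'^2}=\frac{1-u'}2,\qquad N=z-u,\qquad H=z-\frac u{1-q},$$

$$D=q^2(H-z)=-\frac{F^3F''^2}{2F'^3(2F'^2-FF'')}.\tag{2.1}$$

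Thus $N$ and $H$ are the Newton and Halley maps. Method (1.1) reads $x_{n+1}=R_{\alpha_n}(x_n)$, where

$$R_\alpha=z-W_\alpha(q)u=H+(\alpha-1)D,\qquad W_\alpha(q)=\frac{1+(\alpha-1)q^2}{1-q}.\tag{2.2}$$

We regard $R_\alpha$ as a rational map of the sphere $\widehat{\mathbb C}$. It is unchanged when $F$ is multiplied by a constant, and an affine change of variable conjugates it.

Let $\mathcal B$ be the union of the basins of the roots under $H$. The other fixed points of $H$ are $\infty$ and the zeros of $F'$, and all of them are repelling ([2]; see [6, Proposition 2.1]). Each zero of $F'$ is a pole of $D$.

At infinity, uniformly in $\alpha$,

$$\frac{R_\alpha(z)}z=\mu(\alpha)+O\Big(\frac{1+|\alpha|}{|z|}\Big),\quad \mu(\alpha)=\lambda\Big(1-\frac{(\alpha-1)(d-1)}{2d^2}\Big),\quad\lambda=\frac{d-1}{d+1}.\tag{2.3}$$

In particular, $\mu(\alpha)>1$ for real $\alpha<-15$ and all $d$, and $|\mu(\alpha)|>1$ for $|\alpha|>33$ and $d\le4$.

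At a root $x^*$, with $c_j=F^{(j)}(x^*)/(j!F'(x^*))$,

$$R_\alpha(x^*+e)=x^*+\big((2-\alpha)c_2^2-c_3\big)e^3+O(e^4).\tag{2.4}$$

Since $R_\alpha$ is affine in $\alpha$, there is $C\ge1$, locally uniform in $F$, such that for $|z-x^*|\le1/C$ the step is well defined and
$$|R_\alpha(z)-x^*|\le C\max(1,|\alpha|)\,|z-x^*|^3 .$$
Writing $\varepsilon_n=2^{n+5}C|x_n-x^*|$, we obtain

$$\varepsilon_n<1\ \text{ and }\ |\alpha_n|\le2^{n+5}\quad\Longrightarrow\quad\varepsilon_{n+1}\le\varepsilon_n^3.\tag{2.5}$$

We say that $(x_n)$ *converges cubically* if $\limsup|x_n-x^*|^{1/3^n}<1$ for some root $x^*$.

Let $s_j$ be the sum of the $j$th powers of the roots, measured from their centroid. Call $F$ *skew* if $s_2^3\,\overline{s_3}^{\,2}\notin\mathbb R$. For $d\ge3$, almost every polynomial is skew. Call $A\in\mathbb C$ *admissible for $F$* if $|\mu(A)|>1$ and one of the following holds:

- **(i)** the numbers $1$, $\log|\mu(A)|/\log\lambda$ and $\arg\mu(A)/2\pi$ are linearly independent over $\mathbb Q$;
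- **(ii)** $A$ is real and transcendental, and $F$ is skew.

Condition (i) involves only the degree of $F$, and it holds for almost every $A$.

**Theorem 2.1.** *There is an absolute constant $A_0>33$ with the following property. Let $F$ have degree $2$, $3$ or $4$ and simple roots. Let $A$ be admissible for $F$, with $|A|\ge A_0$, and let $0<p\le4/|A-1|$. Choose the $\alpha_n$ independently, equal to $A$ with probability $p$ and to $1$ otherwise. Then, for every $x_0$ outside a countable set, method (1.1) is well defined and almost surely converges cubically to a root.*

**Theorem 2.2.**

*(a) The constant sequence $1$ is generally convergent in degree $2$. No periodic complex sequence is generally convergent in any degree $d\ge3$.*

*(b) Let $A$ be real and transcendental, with $|A|\ge A_0$. Almost every sequence drawn as in Theorem 2.1 is generally convergent in degrees $3$ and $4$.*

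*(c) Let $d\ge5$ and $M>0$. There is a nonempty open subset of $\mathcal P_d\times\mathbb C$ on which no choice of complex parameters with $|\alpha_n|\le M$ gives convergence to a root, even if the choice depends on $F$ and $x_0$.*

*(d) Let $1\le\omega_n\to\infty$. There is a real sequence with $|\alpha_n|\le\omega_n$ that is generally convergent in every degree $d\ge3$.*

*In (b) and (d) the convergence is cubic.*

For a parameter set $S$ containing $1$, an *$S$-trap* is a nonempty compact subset of $\mathbb C\setminus\mathcal B$ that every $R_\alpha$, $\alpha\in S$, maps into itself. The first lemma below controls invariant sets near infinity. The second describes traps uniformly over all polynomials of degree at most four. The third deduces almost sure convergence.

The first lemma takes limits of compositions at a common fixed point. This device is familiar from the theory of groups of holomorphic germs; see, for example, [9].

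**Lemma 2.3.** *Let $A$ be admissible for $F$. If a closed set $K\subset\widehat{\mathbb C}\setminus\mathcal B$ is mapped into itself by $H$ and $R_A$, then $K\cap\mathbb C$ is bounded.*

**Proof.** Put the centroid of the roots at $0$ and write $\mu=\mu(A)$. By Koenigs' theorem [8, §8], there are conformal maps $\varphi,\chi$ near $\infty$, both asymptotic to $z$, with
$$\varphi\circ H=\lambda\varphi,\qquad\chi\circ R_A=\mu\chi.$$
Choose $\rho$ large, so that $\psi=\varphi^{-1}$ is defined for $|w|>\rho$.

We first show that $K$ contains no set $\psi(\Sigma)$, where $\Sigma=\{|w|>\rho,\ \theta_1<\arg w<\theta_2\}$ and $\theta_1<\theta_2$. On such a set the iterates of $H$ omit $\mathcal B$. By Montel's theorem, the set lies in a Fatou component $V$ of $H$, disjoint from $\mathcal B$. This component is invariant, because $H(\psi(w))=\psi(\lambda w)$ for large $w$.

An invariant Fatou component is an attracting basin, a parabolic basin, a Siegel disc or a Herman ring [8, §16]. All fixed points outside $\mathcal B$ repel, so $V$ is a Herman ring. Every backward orbit within $V$ therefore stays in a compact subset of $V$. But the backward orbit $\psi(\lambda^{-n}w)$, $w\in\Sigma$, tends to $\infty\notin V$. This contradiction proves the claim.

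Suppose now that $K$ contains a large finite point $z$. Let $\lambda^{m_k}\mu^{n_k}\to t$, where $m_k\ge0$, $n_k\to\infty$ and $|t\chi(z)|>\rho$. Since $\varphi(R_A^{n}(z))\sim\mu^n\chi(z)$,

$$H^{m_k}\big(R_A^{n_k}(z)\big)=\psi\big(\lambda^{m_k}\varphi(R_A^{n_k}(z))\big)\longrightarrow\psi(t\chi(z))\in K.\tag{2.6}$$

In case (i), Kronecker's theorem provides such exponents for every $t\ne0$. This contradicts the claim.

In case (ii), $\mu$ is transcendental, so $\log\mu^2/\log\lambda$ is irrational and every $t>0$ is such a limit. Let $\Theta$ be the set of angles $\theta$ such that $\psi(re^{i\theta})\in K$ for all $r>\rho$. It contains no interval. By (2.6), it contains $\arg\chi(z)$ for every large finite $z\in K$.

Fix $\theta\in\Theta$. For large $r$, the angle $\arg\chi(\psi(re^{i\theta}))$ belongs to $\Theta$, depends continuously on $r$, and tends to $\theta$. It must therefore equal $\theta$, so

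$$e^{-i\theta}\chi(\psi(re^{i\theta}))\in\mathbb R\quad\text{for all large }r.\tag{2.7}$$

We compute two terms of this function. From $u=z/d-d^{-2}(s_2z^{-1}+s_3z^{-2})+O(z^{-3})$ we get
$$R_\alpha(z)=\mu(\alpha)z+\sum_{j=2,3}r_j(\alpha)s_jz^{1-j}+O(z^{-3}),\qquad r_j(\alpha)=\frac{W_\alpha(q_\infty)}{d^2}+\frac{(j-1)W_\alpha'(q_\infty)}{2d^3},$$
where $q_\infty=(d-1)/2d$. For $\alpha=1$ and $\alpha=A$, the Koenigs coordinate is thus
$$z+\sum_{j=2,3}k_j(\alpha)s_jz^{1-j}+O(z^{-3}),\qquad k_j(\alpha)=\frac{r_j(\alpha)}{\mu(\alpha)-\mu(\alpha)^{1-j}}.$$
Each $k_j$ is a rational function with rational coefficients. It has a pole at $\alpha=1-q_\infty^{-2}$, where $W_\alpha(q_\infty)=0\neq W'_\alpha(q_\infty)$ and $\mu(\alpha)=1$. So it is nonconstant, and $\gamma_j=k_j(A)-k_j(1)$ is real and nonzero. Now
$$\chi(\psi(w))=w+\gamma_2s_2w^{-1}+\gamma_3s_3w^{-2}+O(w^{-3}).$$
By (2.7), both $s_2e^{-2i\theta}$ and $s_3e^{-3i\theta}$ are real. Then $F$ is not skew, a contradiction. ∎

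**Lemma 2.4.** *There is $A_0>33$ with the following property. If $|A|\ge A_0$ and $F$ has degree $2$, $3$ or $4$ and simple roots, then every $\{1,A\}$-trap consists of two points, at which $|H'|>1$ and $|R_A'|>1$.*

**Proof.** Otherwise there are counterexamples $F_k,A_k$, with traps $T_k$ and $b_k=A_k-1\to\infty$. Write $u_k,q_k,H_k,D_k$ for the associated functions, and $R_k=H_k+b_kD_k$. We pass to subsequences without further mention.

We shall use the following observation. If polynomials converge to a polynomial $g$ with a simple root $y$, then a fixed disc about $y$ eventually lies in their sets $\mathcal B$. Indeed, their Halley maps converge uniformly near $y$, and the limit has derivative zero at $y$.

*Step 1: the possible limits of the traps.* Normalize by affine maps so that $0\in T_k$ and
$$\operatorname{diam}T_k+\max_{z\in T_k}\operatorname{dist}\big(z,F_k^{-1}(0)\big)=1.$$
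Then $T_k$ converges to a compact set $T$ in the Hausdorff metric. Constant multiples of $F_k$ converge to a polynomial $g$ with $1\le\deg g\le4$. Since $H_k$ and $R_k$ preserve $T_k$,

$$|D_k|\le1/|b_k|\quad\text{on }T_k.\tag{2.8}$$

Let $y_k\in T_k$ tend to $y\in T$. If $g(y)=0$, the root is multiple, by the observation. If $g(y)\ne0$, then $|u_k(y_k)|$ is bounded below, and (2.8) forces $q_k(y_k)\to0$. It follows that $u_k(y_k)=(y_k-H_k(y_k))(1-q_k(y_k))$ is bounded. Hence

$$g'(y)\ne0,\qquad g''(y)=0,\qquad N_g(y)=\lim H_k(y_k)\in T\setminus\{y\},\tag{2.9}$$

where $N_g$ is the Newton map of $g$. In particular $g$ is not linear, since $T$ would then contain its simple root. So $T$ contains at most two nonroots. Also $T\neq\{0\}$: in that case the normalization gives $g(0)\ne0$, contrary to (2.9).

Following $N_g$ on $T$, we find three possibilities, up to a fixed affine change of variable and a constant factor.

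1. All points of $T$ are roots. Then $T$ consists of two double roots.
2. A nonroot $1\in T$ is sent to a multiple root $0$. Write $g=z^2(az^2+bz+c)$. The equations $g(1)=g'(1)$ and $g''(1)=0$ give $g=z^2(z^2-3z+3)$. The other zero of $g''$ is $1/2$, and $N_g(1/2)=3/20$ is not a zero of $gg''$. So $T=\{0,1\}$.
3. Two nonroots $\pm1\in T$ are exchanged. Then $g=z^4-6z^2+az+c$, and $g(\pm1)=\pm2g'(\pm1)$ gives $g=Q$. Since $Q$ has simple roots, $T=\{\pm1\}$.

*Step 2: cases 1 and 2 do not occur.* In both cases we may write $T=\{0,y\}$, where $0$ is a root of multiplicity exactly two. Let $E_k$ be the part of $T_k$ near $0$. Let $m_k\pm\eta_k$ be the two roots of $F_k$ tending to $0$. Use the coordinate $w=(z-m_k)/\eta_k$, and mark objects in this coordinate with a tilde.

Then $D_k=\eta_k\widetilde D_k$, and $\eta_kw\to0$ uniformly on $\widetilde E_k$. Multiples of $\widetilde F_k$ converge to $w^2-1$, whose associated functions are
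$$q_*=\frac{w^2-1}{4w^2},\qquad H_*=\frac{w^3+3w}{3w^2+1},\qquad D_*=-\frac{(w^2-1)^3}{8w^3(3w^2+1)}.$$
Any other roots of $\widetilde F_k$ have modulus at least $\mathrm{const}/|\eta_k|$. So if $w_k\to\infty$ and $\eta_kw_k\to0$, the partial fraction expansion of $\widetilde F_k'/\widetilde F_k$ gives

$$\widetilde q_k(w_k)\to\tfrac14,\qquad\widetilde H_k(w_k)\sim\tfrac13w_k,\qquad\widetilde D_k(w_k)\sim-\tfrac1{24}w_k.\tag{2.10}$$

The substitution $v=(w-1)/(w+1)$ conjugates $H_*$ to $v^3$, so both open half-planes $\pm\operatorname{Re}w>0$ are basins of roots. By the observation, points $w_k\in\widetilde E_k$ can accumulate only on $i\mathbb R\cup\{\infty\}$.

For $w^2-1$, the numerators in the formulas for $q$ and $D$ do not vanish on $i\mathbb R$. Near this axis, $\widetilde q_k\to q_*$ and $\widetilde D_k\to D_*$ locally uniformly in the spherical metric, and the limits have no zeros on the axis. Together with (2.10), this gives $c>0$ such that, for large $k$,
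$$|\widetilde q_k|\ge c,\qquad|\widetilde D_k(w)|\ge c(1+|w|)\qquad\text{on }\widetilde E_k.$$
Since $H_k-z=D_k/q_k^2$, (2.8) now shows that $H_k(E_k)\subset E_k$.

Put $M_k=\max_{\widetilde E_k}|\widetilde D_k|$, so that $|w|\le M_k/c$ on $\widetilde E_k$. Call a sequence $w_k\in\widetilde E_k$ *dominant* if $|\widetilde D_k(w_k)|\ge\varepsilon M_k$ for some fixed $\varepsilon>0$. For such a sequence, eventually
$$|\widetilde R_k(w_k)|\ge(\varepsilon|b_k|-1/c)M_k>M_k/c.$$
Thus $R_k$ sends the point to the part of $T_k$ near $y$, while $H_k$ keeps it near $0$. Therefore $b_k\eta_k\widetilde D_k(w_k)\to y\ne0$, and

$$\widetilde D_k(w_k')/\widetilde D_k(w_k)\to1\quad\text{for any two dominant sequences.}\tag{2.11}$$

Suppose that $M_k\to\infty$, and let $w_k$ attain the maximum. Then $w_k$ tends to a pole of $D_*$. We compute the limit of $\widetilde D_k(\widetilde H_k(w_k))/\widetilde D_k(w_k)$.

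- If $w_k\to\infty$, it is $1/3$, by (2.10).
- If $w_k\to\pm i/\sqrt3$, then $\widetilde H_k-\widetilde D_k=w-(1+\widetilde q_k)\widetilde u_k$ stays bounded at $w_k$. So $\widetilde H_k(w_k)\sim\widetilde D_k(w_k)\to\infty$. This point lies in $\widetilde E_k$, and (2.10) gives the limit $-1/24$.
- If $w_k\to0$, let $\xi_k\to0$ be the simple zero of $\widetilde F_k'$ near $0$. The functions $(w-\xi_k)^3\widetilde D_k(w)$ and $(\widetilde H_k(w)-\xi_k)/(w-\xi_k)$ converge uniformly near $0$. Their limits take the values $1/8$ and $3$ at $0$. The ratio therefore tends to $1/27$.

In each case $\widetilde H_k(w_k)$ is dominant, and (2.11) is violated.

Suppose instead that $M_k$ is bounded. Then $\widetilde E_k$ converges to a nonempty compact set $\Lambda\subset i\mathbb R$, free of poles of $D_*$, with $H_*(\Lambda)\subset\Lambda$. Every sequence is dominant, so $D_*$ is constant on $\Lambda$. For $t=\tan\theta$,
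$$H_*(it)=i\tan3\theta,\qquad D_*(it)=\frac{i(1+t^2)^3}{8t^3(1-3t^2)}.$$
Both functions are odd, so we may assume that $D_*/i>0$ on $\Lambda$. We obtain an orbit of $\theta\mapsto3\theta\pmod\pi$ contained in $(0,\pi/6)\cup(\pi/2,5\pi/6)$.

The first interval is mapped onto $(0,\pi/2)$. An orbit of this kind that enters it must therefore stay in it, which is impossible under tripling. The orbit cannot stay in the second interval either, since $\theta-\pi/2$ is tripled there. This excludes cases 1 and 2.

*Step 3: case 3.* For $Q$ at $\pm1$ we have $u=\pm2$, $q=0$ and $q'=\mp3$, so $H'=-uq'=6$. On small discs about $\pm1$, eventually $|H_k'-6|<1$. Thus $H_k$ sends each of the two parts of $T_k$ into the other, multiplying distances by at least $5$. Each part is therefore a single point.

Let $a$ be either point. If $D_k(a)=0$, then $q_k(a)=0$ and $D_k'(a)=0$, so $R_k'(a)=H_k'(a)$. Otherwise $R_k(a)$ and $H_k(a)$ are the two different points of $T_k$, so $|b_kD_k(a)|\to2$. Moreover,
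$$D_k'(a)/D_k(a)=2q_k'(a)/q_k(a)+O(1)\to\infty,$$
and hence $|R_k'(a)|\to\infty$. So $T_k$ satisfies the conclusion for large $k$, a contradiction. ∎

In the next proof, the set $K$ plays the role of Sumi's kernel Julia set [12].

**Lemma 2.5.** *Let $F$ have simple roots and degree $d\ge2$. Let $S$ be a countable set containing $1$ and a number admissible for $F$, with $|\mu|>1$ on $S\setminus\{1\}$. Let the $\alpha_n$ be independent and identically distributed on $S$, taking each value with positive probability, with $\mathbb E|\alpha_n-1|\le4$. Suppose that either*

- *there is no $S$-trap, or*
- *$S$ is finite, and every $S$-trap is a finite set on which $|R_\alpha'|>1$ for all $\alpha\in S$.*

*Then, for every $x_0$ outside a countable set, (1.1) is well defined and almost surely converges cubically to a root.*

**Proof.** A *word* is a finite, possibly empty, composition of maps $R_\alpha$ with $\alpha\in S$. Let $K$ be the set of points of $\widehat{\mathbb C}$ that no word sends into $\mathcal B$. It is closed and forward invariant. It contains $\infty$, as an isolated point by Lemma 2.3.

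Let $T$ be the set of points of $K$ that no word sends to $\infty$. Words are continuous and finite-to-one, so every point of $K\setminus T$ is isolated in $K$. Hence $T$ is empty or an $S$-trap, and $K$ is countable.

Exclude the countably many $x_0$ that some word sends into $K$ or to a zero of $F'\,(2F'^2-FF'')$. For any other $x_0$, the iterates are well defined and never belong to $K$.

Let $G$ be the event of cubic convergence, and $h(z)$ its probability when the starting point is $z$. By Markov's inequality, $|\alpha_n|\le2^{n+5}$ holds for all $n$ with probability at least $1/2$. So (2.5) gives $h\ge1/2$ near the roots. Every point outside $K$ has a neighbourhood that some word sends near a root. Thus $h$ has a positive lower bound on each compact subset of $\widehat{\mathbb C}\setminus K$.

By the Markov property and Lévy's zero–one law, $h(x_n)\to\mathbf 1_G$ almost surely. It therefore suffices to show that the event
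$$G'=\{\text{all limit points of }(x_n)\text{ lie in }K\}$$
has probability zero.

Choose a small open neighbourhood $U$ of $T$ in which every step multiplies the distance to $T$ by at least some $\kappa>1$. If $T$ is empty, take $U$ empty. Since $x_n\notin T$, we have $x_n\notin U$ infinitely often.

The set $K\setminus U$ is finite, and each of its points $y$ has a word $g_y$ with $g_y(y)=\infty$. Whenever $x_n\notin U$, let $y$ be a point of $K\setminus U$ nearest to $x_n$ in the spherical metric. The conditional probability that the next steps form $g_y$ has a fixed positive lower bound. So this happens infinitely often, almost surely. Consequently, almost surely on $G'$, the point $\infty$ is a limit point of $(x_n)$.

By (2.3),
$$\mathbb E|\mu(\alpha_n)|\le\lambda\Big(1+\frac{2(d-1)}{d^2}\Big)<\lambda\Big(1+\frac2{d-1}\Big)=1.$$
Choose $0<\varepsilon<1/2$ with $(1+\varepsilon)\mathbb E|\mu(\alpha_n)|<1$. Since $|\mu(\alpha)|/(1+|\alpha|)$ has a positive lower bound on $S$, there is $\rho$ such that $K\cap\mathbb C\subset\{|z|<\rho\}$ and
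$$\tfrac12\lambda|z|\le|R_\alpha(z)|\le(1+\varepsilon)|\mu(\alpha)||z|\qquad(|z|\ge\rho,\ \alpha\in S).$$
On $G'$ the iterates eventually avoid the annulus $\rho\le|z|\le2\rho/\lambda$. The lower bound prevents them from jumping inward across it. Hence, almost surely on $G'$, $|x_n|>\rho$ for all large $n$.

However, by Jensen's inequality and the strong law of large numbers, $\prod_{j\le n}(1+\varepsilon)|\mu(\alpha_j)|\to0$ almost surely. By the upper bound, the iterates cannot then remain in $|z|>\rho$. So $G'$ has probability zero. ∎

**Proof of Theorem 2.1.** Apply Lemmas 2.4 and 2.5 with $S=\{1,A\}$. ∎

**Proof of Theorem 2.2.**

*(a)* For a quadratic with distinct roots, $H$ is conjugate to $v^3$. It converges off the perpendicular bisector of the roots.

A generally convergent sequence of period $m$ would give a generally convergent iteration $\Phi_F=R_{\alpha_{m-1}}\circ\dots\circ R_{\alpha_0}$, depending rationally on $F$. By [7, Theorem 1.1], none exists for $d\ge4$. For $d=3$, that theorem says that for generic $F$ the map $\Phi_F$ is the conjugate of one fixed rational map by any Möbius transformation carrying the cube roots of unity to the roots of $F$.

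By affine invariance, we may apply this to
$$F_t=z\,(1-(a+t)z)\,(1-(b+t)z),$$
with generic $a\ne b$ and generic $t$. The map $z/(1+tz)$ conjugates $\Phi_{F_0}$ to $\Phi_{F_t}$. It has derivative $1$ at $0$, so the leading Taylor coefficient of $\Phi_{F_t}$ at $0$ is independent of $t$. By (2.4), that coefficient is
$$\prod_{j=0}^{m-1}\Big((2-\alpha_j)(a+b+2t)^2-(a+t)(b+t)\Big)^{3^{m-1-j}}.$$
No factor vanishes identically, so every factor is constant in $t$. The coefficients of $t^2$ give $\alpha_j=7/4$ for all $j$.

Since $\mu(7/4)\ne0$, each $\Phi_{F_t}$ fixes $\infty$. Hence $\Phi_{F_0}$ fixes $-1/t$ for generic $t$, and it is the identity. This contradicts (2.4).

*(b)* Almost every cubic and almost every quartic is skew and has simple roots. By Theorem 2.1 and Fubini's theorem, for almost every sequence the method is well defined and converges cubically for almost every $(F,x_0)$. At such a pair, $\varepsilon_n<1$ for arbitrarily large $n$. For a fixed large $n$ this is an open condition on $(F,x_0)$, and by (2.5) it implies cubic convergence. We thus obtain an open set of full measure.

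*(c)* If $|\alpha|\le M$ and $|q|\le1/2$, then $|R_\alpha-N|\le(1+M)|qu|$. For the quintic in (1.2),
$$P''=60(z-1)^2(z+1),\quad P(1)=96,\quad P'(1)=48,\quad P(-1)=64,\quad P'(-1)=-32.$$
So $N(\pm1)=\mp1$, and $N'=2q$ vanishes twice at $1$ and once at $-1$. Hence there is $C_1$ such that
$$|N+1|+(1+M)|qu|\le C_1|z-1|^2\quad\text{near }1,$$
$$|N-1|+(1+M)|qu|\le C_1|z+1|\quad\text{near }-1.$$
Let $U_+=\{|z-1|\le\varepsilon\}$ and $U_-=\{|z+1|\le2C_1\varepsilon^2\}$. For small $\varepsilon$, the first left-hand side is less than $2C_1\varepsilon^2$ on $U_+$, and the second is less than $\varepsilon$ on $U_-$. Also $|q|<1/2$ and $PP'\ne0$ on both discs.

These strict inequalities do not involve $\alpha$, and they persist for all polynomials of degree at most $d$ close to $P$. For those polynomials, every $R_\alpha$ with $|\alpha|\le M$ sends each disc into the other. Dividing the ones of exact degree $d$ by their leading coefficients gives a nonempty open subset of $\mathcal P_d$. Its product with the interior of $U_+$ is the required set.

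*(d)* Take $S=\{1\}\cup\{-j\pi:j\ge5\}$. Let $\nu_j$ be the finite number of indices $n$ with $\omega_n<j\pi$. Give $-j\pi$ a probability $p_j>0$, where
$$\sum_{j\ge5}p_j(\nu_j+1+j\pi)\le\tfrac12,$$
and give the remaining probability to $1$. Then $\mathbb E|\alpha_n-1|\le1/2$. With probability at least $1/2$, we have $|\alpha_n|\le\omega_n$ for all $n$. Almost surely, $|\alpha_n|\le2^{n+5}$ for all large $n$.

An $S$-trap is bounded and $S$ is not, so (2.2) forces $D=0$ on it. It therefore consists of zeros of $F''$, and $H=N$ on it. So there are zeros $a,b$ of $F''$ with $F(a)+(b-a)F'(a)=0$. For a given $F'$, only finitely many constant terms of $F$ allow this.

Thus almost every $F$ of degree $d\ge3$ has simple roots, is skew, and has no $S$-trap. Lemma 2.5 applies, with admissible value $-5\pi$. As in (b), almost every sequence is generally convergent, with cubic convergence, in all degrees $d\ge3$ at once. Some of these sequences satisfy $|\alpha_n|\le\omega_n$ for all $n$. ∎

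**Remark 2.6.**

1. The second value in Theorem 2.1 cannot be taken arbitrarily close to $1$. For some cubic, Halley's method has a superattracting cycle of period two [6, Proposition 5.1]. A suitable neighbourhood of that cycle is preserved by all $R_\alpha$ with $\alpha$ near $1$.

2. Let $F$ have simple roots and any degree $d\ge2$, and suppose that no Newton cycle of period at least two consists of zeros of $F''$. Then Theorem 2.1 holds for $F$, with $A_0$ depending on $F$. Indeed, by (2.3), for large $|A|$ all $\{1,A\}$-traps lie in a fixed disc, so $D=O(1/|A|)$ on them. A Hausdorff limit of traps as $A\to\infty$ would contain a cycle of the excluded kind. So there are no traps for large $|A|$, and Lemma 2.5 applies. What fails from degree five on is the uniformity of $A_0$.

3. The constant $A_0$ comes from a compactness argument. We do not estimate it, nor the number of steps before the iterates enter a ball of convergence.

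## III. Numerical Examples

The following examples illustrate the restrictions in the theorems.

**Example 3.1.** Let $F(z)=z^4+1$, so that $\lambda=3/5$ and $\mu(\alpha)=3(35-3\alpha)/160$. Here $s_2=s_3=0$. With real parameters, a real starting point produces real iterates, which cannot converge to a root. So skewness cannot simply be omitted from condition (ii). Theorem 2.1 still applies to this polynomial with any sufficiently large $A$ satisfying (i).

**Example 3.2.** For the quartic $Q$ in (1.2) and every $\alpha$,
$$R_\alpha(\pm1)=\mp1,\qquad R_\alpha'(\pm1)=6.$$
The points $\pm1$ therefore belong to the exceptional set in Theorem 2.1, although the method is well defined along their orbits. Small deviations from the cycle grow by a factor of about $36$ per period.

**Example 3.3.** Finally, consider the quintic $P$ in (1.2). We have
$$P(1+e)=96+48e+10e^4+3e^5,\qquad P(-1+e)=64-32e+40e^3-20e^4+3e^5.$$
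Uniformly for bounded $\alpha$, this gives
$$R_\alpha(1+e)=-1-5e^2+O(e^3),\qquad R_\alpha(-1+e)=1+15e+O(e^2).$$
For $x_n$ near $1$, therefore,
$$x_{n+2}-1=-75\,(x_n-1)^2+O(|x_n-1|^3).$$
The iterates approach the cycle quadratically, with a leading constant independent of the parameters, although neither point of the cycle is a root.
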